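# Range Independence and the Width Needed to Escape Mixed Selectivity in Biologically Inspired Linear Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

When the best representation is modular, can a network descend to it? Dorrell et al. (2025) showed that the optimal nonnegative, energy-efficient linear autoencoder of $d$ sources is modular if the sources are sufficiently spread, a much weaker condition than range independence. We ask how many neurons are needed to remove all *traps*: components of sublevel sets of the loss that contain no optimum. For finite, sufficiently spread datasets with $d\ge3$, the worst case is exactly $d(d+1)/2+1$ neurons, even if every proper subset of the sources is range independent. If all the sources are jointly range independent then $O(d)$ neurons suffice, with a constant depending only on the weight penalty $\lambda$ and on statistics of single sources and pairs. For independent $\pm1$ sources with $1+\lambda\le d/50$, the last trap occurs at width $\Theta((1+\lambda)d)$. Our examples, built from Steiner systems and finite geometries, cost $\Theta(\sqrt{d/(1+\lambda)})$ times the optimum, the largest order possible. Finally, we give a continuous, sufficiently spread distribution on which gradient flow on the encoder weights, started from a Gaussian, leaves every neuron mixed with high probability at all widths from $4d$ to $e^{d/40}$.

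## 1 Introduction

Normative theories explain neural tuning by identifying it with the optimum of a loss. One such theory accounts for modularity, the dedication of each neuron to a single source variable, using only nonnegative firing rates and energy efficiency. Whittington et al. (2023) proved that these constraints modularise statistically independent sources. Dorrell et al. (2025) relaxed the hypothesis to range independence, and then to a sufficient spread condition. Their conclusion needs just one more neuron than there are sources, and holds for every weight penalty.

The loss, however, is not convex. A network that learns by small improvements can only reach an optimum if no barrier is in the way. So how far can these theorems be strengthened, from a description of the optimum to a description of what can be reached?

In this work, we find the widths at which the barriers disappear. Under sufficient spread they can persist up to $d(d+1)/2$ neurons, exactly meeting a general upper bound that follows from the method of Haeffele and Vidal (2015). Our main result is that full range independence brings this down to a width linear in $d$, for fixed pairwise statistics and weight penalty, even when the sources are correlated or skewed. For independent, identically distributed, symmetric sources we match this bound up to an absolute constant, for weight penalties up to order $d$. We also construct sufficiently spread sources on which gradient flow from a random start fails at exponential width.

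In summary, range independence and sufficient spread yield the same modular optimum, but they give very different guarantees about reaching it. Related work is discussed in Appendix A.

## 2 Traps in Biologically Inspired Linear Autoencoders

### 2.1 Preliminaries

Let $\{s^{[i]}\}$ be a finite, mean-zero dataset spanning $\mathbb R^d$, $d\ge2$, with covariance $C$. Source $j$ has minimum $-m_j$ and maximum $M_j$, and we orient it so that $m_j\le M_j$. For $N\ge d$ neurons and $\lambda>0$, the problem of Dorrell et al. (2025) is

$$
\min\ \langle|z|^2\rangle+\lambda\big(\|W_{\rm in}\|^2+\|W_{\rm out}\|^2\big)\quad\text{s.t.}\quad z=W_{\rm in}s+b_{\rm in}\ge0,\quad s=W_{\rm out}z+b_{\rm out}. \tag{1}
$$

The constraints apply to every datapoint. Brackets denote dataset averages, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the Frobenius norm.

Eliminating the biases and readout, and rescaling (Appendix B.1), leaves a loss on rank-$d$ matrices $W\in\mathbb R^{N\times d}$ with rows $w_n$:

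$$
L(W)=\sum_{n=1}^N c(w_n)+\operatorname{tr}(W^\top W)^{-1},\qquad c(w)=h(w)^2+w^\top(C+\lambda I)w. \tag{2}
$$

Here $h(w)=-\min_i w^\top s^{[i]}$ is the bias that keeps a neuron nonnegative. A neuron is *tuned* to the sources on which its weights are nonzero, and is *mixed* if there are at least two of them.

Define $F$ by $F_{jj}=m_j^2$ and $F_{ij}=-C_{ij}$ for $i\ne j$. We use two conditions from Dorrell et al. (2025).

- The sources are **sufficiently spread** if $h(w)^2>w^\top Fw$ for every mixed $w$.
- They are **range independent** if every corner of the box $\prod_j[-m_j,M_j]$ occurs in the dataset.

The second condition implies the first. Under the first, no global minimum contains a mixed neuron, and the optimal loss is

$$
L_*=2\sum_j\sqrt{q_j},\qquad q_j=m_j^2+C_{jj}+\lambda. \tag{3}
$$

A **trap** is a connected component of a sublevel set of $L$ that contains no global minimum; Venturi et al. (2019) call this a spurious valley. Every non-global strict local minimum is a trap. When there are no traps, every $W$ is joined to an optimum by a path on which the loss never exceeds $L(W)$. We write $N_*$ for the largest width at which a trap exists, or $0$ if there is none.

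Finally, we call the sources **isotropic** if $C=\sigma^2I$ and all $m_j$ equal some $m$. We then set $\rho=(\sigma^2+\lambda)/m^2$. Independent, identically distributed sources are both isotropic and range independent.

### 2.2 Intuition for Traps

A network can undo a mixed code in two ways. It can recruit a silent neuron and grow it into a modular one, or it can reshape its active neurons. Reshaping is obstructed by the bias, which is piecewise linear. For example, a neuron that starts to listen to a new source pays a first-order cost, whichever sign it uses. Meanwhile, changes that avoid such costs may make the population harder to decode. We build traps by balancing these two obstacles.

For range-independent sources the second obstacle weakens as the population grows, because most neurons then matter little to the readout. We show that such a neuron can stably mix two sources only if the corresponding entry of $(W^\top W)^{-1}$ is large, and that there is room for only $O(d)$ of these entries. Beyond that width some neuron is redundant, and can be silenced and recruited.

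### 2.3 Sufficient Spread Can Require Quadratic Width

We first settle the worst case. The proofs for this section are in Appendices B to E.

**Theorem 2.1.** *Every dataset has $N_*\le d(d+1)/2$. Conversely, let $d\ge3$, $2d\le N\le d(d+1)/2$ and $1<R<\sqrt d$. There is a finite, isotropic, sufficiently spread dataset, with all ranges $[-1,1]$, such that:*

1. *every set of at most $R^2$ sources is range independent;*
2. *for every $\lambda>0$ there is a strict local minimum of width $N$ in which each neuron is tuned to more than $R^2$ sources, and*
$$L=\sqrt{\frac{\rho+R^2}{\rho+1}}\;L_*.$$

Taking $R^2\ge d-1$ makes every proper subset of the sources range independent, while every trapped neuron mixes all $d$ sources. As $R^2\to d$, the loss ratio also becomes the worst possible.

**Proposition 2.2.** *For isotropic, sufficiently spread sources with all ranges $[-1,1]$, every local minimum at every width satisfies $L\le\sqrt{(\rho+d)/(\rho+1)}\,L_*$.*

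### 2.4 Range Independent Variables Need Only Linear Width

Restoring the missing corners changes the answer. For a pair $i\ne j$ and a corner $g$ of the box, take the larger eigenvalue of the $2\times2$ block of $F-gg^\top$ indexed by $\{i,j\}$. Let $\gamma$ be the smallest of these numbers, and put

$$
\bar q=\max_j\,(M_j^2+C_{jj}+\lambda),\qquad \kappa=\frac{\bar q}{\gamma},\qquad \chi=\frac{\max_j(M_j^2-m_j^2)}{\gamma}.
$$

When each range is symmetric about the mean, $\chi=0$ and $\gamma=\min_{i\ne j}(m_im_j-|C_{ij}|)$.

**Theorem 2.3.** *For every range-independent dataset, $\gamma>0$ and*
$$N_*\le(5+12\kappa+8\kappa\chi)\,d.$$

The constants involve at most two sources at a time. The hypothesis involves all of them, and by Theorem 2.1 it cannot be relaxed to range independence of every $d-1$ sources.

### 2.5 Statistically Independent Variables Have Traps

One might hope that statistical independence removes traps altogether. It does not.

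**Theorem 2.4.** *Let the sources be isotropic and range independent. Then $L$ has a non-global strict local minimum in each of the following cases.*

*(a) If $d\ge25$ is a power of $5$ and $\rho\le d/5$, there is one with $5(d-1)/4$ neurons, each tuned equally to $d/5$ sources, and*
$$L\ge\Big(1-\frac1d\Big)\sqrt{\frac{\rho+d/5}{\rho+1}}\;L_*.$$

*(b) If $d\ge25$, $d\equiv1$ or $5\pmod{20}$ and $\rho+10\le d\le2.4\rho+17$, there is one with $d(d-1)/20$ neurons, each tuned equally to five sources.*

*(c) For any $d\ge50$ and $\rho\le d/50$, there is one with*
$$N\ge\frac{(1+\rho)d}{80}\qquad\text{and}\qquad L\ge\frac1{80}\sqrt{\frac d{1+\rho}}\;L_*.$$

In (a) the sources are the points of an affine space over $\mathbb F_5$ and the neurons are its hyperplanes. In (b) the neurons are the blocks of a Steiner system. Part (c) combines the two.

For isotropic sources with symmetric ranges, $\kappa=1+\rho$ and $\chi=0$, so our bounds meet.

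**Corollary 2.5.** *For isotropic, range-independent sources with $M_j=m$, $d\ge50$ and $\rho\le d/50$,*
$$\tfrac1{80}(1+\rho)\,d\le N_*\le17(1+\rho)\,d.$$

For independent $\pm1$ sources, $1+\rho=2+\lambda$. The weight penalty, which has no effect on whether the optimum is modular, therefore sets the number of neurons per source needed to remove traps.

## 3 Gradient Flow Can Fail at Exponential Width

The widths above guarantee that a route to the optimum exists. We now ask what gradient flow does. For this section the sources are continuously distributed, and $h$ is defined by a minimum over their support.

**Theorem 3.1.** *Let $1<R<\sqrt d$, and let the sources be uniform on $K_R=\{x\in[-1,1]^d:|x|\le R\}$. They are isotropic and sufficiently spread. Run gradient flow on (2) with $N\ge4d$, starting from i.i.d. centred Gaussian weights of any positive variance. With probability at least*
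$$1-2e^{-N/32}-6RNd\,e^{-d/(8R^2)},$$
*it converges to a local minimum in which every neuron is tuned to more than $R^2$ sources and $L=\sqrt{(\rho+R^2)/(\rho+1)}\,L_*$.*

The proof is in Appendix F. With $R=2$, the probability tends to one as $d\to\infty$ for all $4d\le N\le e^{d/40}$. At polynomial width we may take $R^2$ of order $d/\log d$.

## 4 Discussion

**Limitations & future work.** We study the linear autoencoder with exact reconstruction and squared norms. Corollary 2.5 is sharp only up to constants, and we do not know the right dependence on skew in Theorem 2.3. The absence of traps does not exclude flat local minima (Appendix E.5), so Theorem 2.3 is not a convergence guarantee. We have not estimated the basins of our traps. Whether gradient flow from a random start modularises range-independent sources at near-linear width remains open.

**Mixed selectivity.** Dorrell et al. (2025) trace mixed selectivity to missing corners in the support, or to variables omitted from an analysis. Our examples add another origin within the same model. The sources can be independent and fully known, and the code can be stable against every small change of weights, while every neuron is mixed.

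## A Related Works

**Neuroscience.** Whittington et al. (2023) and Dorrell et al. (2025) describe the global minima of (1). Dorrell et al. (2026) extend that description to linearly mixed sources. They also show that such problems are convex in the representational similarity matrix once neurons outnumber datapoints. A range-independent dataset has at least $2^d$ points, so that regime is exponentially wide.

**Machine learning.** In positively homogeneous factorisations, a local minimum with a zero factor is global (Bach et al., 2008; Haeffele and Vidal, 2015). Haeffele and Vidal create a zero factor from a linear dependence. Our Lemma B.1, and hence the upper bound in Theorem 2.1, is their argument applied to (2). Venturi et al. (2019) obtain a linear width bound for networks with quadratic activations by diagonalising the function computed. That route is unavailable here, since the bias cost is not rotation invariant. Waldspurger and Waters (2020) prove an analogous dimension count essentially tight for factorised semidefinite programs. Zhang (2025) shows that nonnegativity can create spurious minima in matrix recovery.

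**Independent components analysis.** Pham and Vrins (2006) prove that the minimum range criterion for independent bounded sources has no spurious local optima. It balances the logarithms of the output ranges against a log-determinant. Theorem 2.4 shows that the energy-based loss lacks this property, although it too is driven by ranges.

## B Preliminaries on the Loss

Throughout, $G=W^\top W$ and $P=G^{-1}$.

### B.1 Reduction

Because the data span $\mathbb R^d$ and have mean zero, the constraints in (1) say that $W_{\rm out}W_{\rm in}=I$, that $b_{\rm out}=-W_{\rm out}b_{\rm in}$, and that each neuron's bias satisfies $b\ge h(w)\ge0$. Its activity energy is $b^2+w^\top Cw$.

For fixed $W_{\rm in}$ the problem is thus strictly convex in $(b_{\rm in},W_{\rm out})$. The minimiser consists of the biases $h(w)$ and the pseudoinverse, and is continuous in $W_{\rm in}$. Substituting it, with $W_{\rm in}=\lambda^{1/4}W$, gives $\sqrt\lambda\,L(W)$. Components of sublevel sets, strict local minima and loss ratios therefore correspond between (1) and (2).

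For isotropic sources a further scalar rescaling of $W$ lets us take $m=1$, so that $c(w)=h(w)^2+\rho|w|^2$. We do so from now on.

We recall why (3) holds. Sufficient spread and $m_j\le M_j$ give $c(w)\ge\sum_jq_jw_j^2$, strictly for mixed $w$. Also $P_{jj}\ge1/G_{jj}$. Hence
$$L\ge\sum_j(q_jG_{jj}+1/G_{jj})\ge L_*,$$
strictly if a neuron is mixed. The rows $q_j^{-1/4}e_j$, padded with zero rows, attain $L_*$.

### B.2 Two Expansions

For any positive definite $P_0$, expanding the final square verifies

$$
L(W)=2\operatorname{tr}P_0+\sum_n\big(c(w_n)-|P_0w_n|^2\big)+\|G^{-1/2}-G^{1/2}P_0\|^2. \tag{4}
$$

For a perturbation $X$ of $W$, put $\Delta=W^\top X+X^\top W$. The Neumann series shows that $\operatorname{tr}P$ changes by

$$
-2\operatorname{tr}(X^\top WP^2)-\|XP\|^2+\|P\Delta P^{1/2}\|^2+O(\|X\|^3). \tag{5}
$$

At a local minimum, stationarity under rescaling one row gives $c(w_n)=|Pw_n|^2$. By (4), every local minimum therefore has $L=2\operatorname{tr}P$.

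### B.3 Traps Contain Codes with No Redundant Neuron

**Lemma B.1.** *If there is a trap at width $N$, there is a local minimum whose $N$ matrices $w_nw_n^\top$ are linearly independent.*

*Proof.* Sublevel sets are compact, since $L\ge\lambda\|W\|^2+\operatorname{tr}P$. They are also semialgebraic, so they have finitely many components, each compact and path connected. Any minimiser of $L$ over a trap is thus a local minimum of $L$. Choose one with the fewest nonzero rows.

Suppose the nonzero rows obey a nontrivial relation $\sum_n\theta_nw_nw_n^\top=0$, scaled so that $\min_n\theta_n=-1$. Replace $w_n$ by $\sqrt{1+t\theta_n}\,w_n$. This preserves $G$, so $L$ is affine in $t$. It is defined on both sides of $t=0$, so local minimality makes it constant. At $t=1$ we obtain a minimiser in the same trap with fewer nonzero rows, a contradiction.

Suppose next that a row is zero. Replacing it by $\varepsilon u$ changes $L$ by $\varepsilon^2(c(u)-|Pu|^2)+O(\varepsilon^4)$. Hence $c(u)\ge|Pu|^2$ for all $u$. By (4) with $P_0=P$, every matrix then has loss at least $2\operatorname{tr}P=L(W)$. So $W$ is a global minimum, again a contradiction. ∎

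### B.4 Proof of Proposition 2.2

The function $h$ is convex and nonnegative. At a local minimum each row therefore satisfies $P^2w=\rho w+h(w)g$ for some subgradient $g$ of $h$ at $w$. Here $g\in[-1,1]^d$ and $g^\top w=h(w)$. Using $|g|^2\le d$ and $h^2\le d|w|^2$,

$$
|P^2w|^2=\rho^2|w|^2+2\rho h^2+h^2|g|^2\le(\rho+d)(\rho|w|^2+h^2)=(\rho+d)|Pw|^2.
$$

Summing over rows gives $\operatorname{tr}P^3\le(\rho+d)\operatorname{tr}P$. Since $(\operatorname{tr}P/d)^3\le\operatorname{tr}P^3/d$, we obtain $L=2\operatorname{tr}P\le2d\sqrt{\rho+d}$. Finally, $L_*=2d\sqrt{\rho+1}$. ∎

## C Sufficiently Spread Variables: Proof of Theorem 2.1

The upper bound follows from Lemma B.1, since the symmetric matrices have dimension $d(d+1)/2$. For the converse we choose the neurons first, and then fit a dataset to them.

**The neurons.** Take $d$ columns of a Sylvester Hadamard matrix whose order lies in $[d,2d)$, and normalise them. Split rows $u$ into two copies of $u/\sqrt2$ until there are $N$ rows. The result lies on the manifold $\{U\in\mathbb R^{N\times d}:U^\top U=I\}$. Each row has $|u|_\infty=|u|/\sqrt d$, so it belongs to the open cone
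$$\Omega=\{w:|w|_\infty<|w|/R\}.$$
Every vector in $\Omega$ has more than $R^2$ nonzero entries.

The manifold is real analytic, and is connected because $N>d$. The Gram determinant of the matrices $u_nu_n^\top$ is a polynomial on it. This polynomial is not identically zero: take as rows all the $e_j$ and $N-d$ distinct vectors $e_i+e_j$ with $i<j$, and orthonormalise the columns. Its zero set is therefore nowhere dense. After a small perturbation we have $U^\top U=I$, all rows $u_n\in\Omega$, and linearly independent $u_nu_n^\top$.

**The dataset.** Define the symmetric polytope
$$K=\{x\in[-1,1]^d:\ |u_n^\top x|\le R|u_n|\text{ for all }n\}.$$
It contains $K_R$, the intersection of the cube with the ball of radius $R$.

Start with the vertices of $K$ and all vectors in $\{0,\pm1\}^d$ with at most $R^2$ nonzero entries. The latter lie in $K_R$ and give property 1. Let $\Sigma$ be the sum of the outer products of these points. For large $b$, the matrix $(bI-\Sigma)/2$ is a finite sum of terms $yy^\top$ with $|y|\le1$. Add the corresponding pairs $\pm y$. The dataset now has mean zero, scalar covariance and convex hull $K$, and $F=I$.

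If $w$ is a mixed unit vector then $|w|_\infty<1$, so $-tw\in K_R$ for some $t>1$. Thus $h(w)>1$, which is sufficient spread.

**Local minimality.** For $w\in\Omega$ the point $-Rw/|w|$ lies in $K$, so $h(w)\ge R|w|$. Equality holds if $w$ is parallel to some $u_n$. Otherwise that point is interior to $K$, and the inequality is strict.

Apply (4) with $P_0=\sqrt{\rho+R^2}\,I$, near $W_0=(\rho+R^2)^{-1/4}U$. It gives
$$L(W)\ge2d\sqrt{\rho+R^2}=L(W_0).$$
No two of the $u_n$ are parallel. So for $W$ near $W_0$, equality forces $w_n=a_nu_n$ with $a_n>0$ and $\sum_na_n^2u_nu_n^\top=P_0^{-1}$. Linear independence then gives $W=W_0$. ∎

## D Range-Independent Variables: Proof of Theorem 2.3

We give each neuron two measures of importance, each summing to $d$ over the population. Few neurons can score highly, and we count the others using the entries of $P$.

### D.1 The Margin Is Positive

It suffices to show that each $2\times2$ block has negative determinant, that is,
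$$(g_i^2-m_i^2)(g_j^2-m_j^2)<(g_ig_j+C_{ij})^2.$$
We have $g_ig_j+C_{ij}=\langle(s_i-g_i)(s_j-g_j)\rangle$. This is nonzero, because the product never changes sign and is nonzero at the opposite corner. That settles the cases $g_i=-m_i$ or $g_j=-m_j$, and also shows that $C_{ij}>-m_im_j$. In the remaining case,
$$(M_iM_j+C_{ij})^2>(M_iM_j-m_im_j)^2\ge(M_i^2-m_i^2)(M_j^2-m_j^2).$$

### D.2 First-Order Conditions

Let $W$ be a local minimum supplied by Lemma B.1, and fix a row $w=w_n$. Choose a corner $g$ with $g_j=-m_j$ where $w_j>0$ and $g_j=M_j$ where $w_j<0$. Put
$$Q=\langle(s-g)(s-g)^\top\rangle+\lambda I=\operatorname{diag}(q)-(F-gg^\top).$$
Then $q_j\le Q_{jj}\le\bar q$. By range independence, $c(w+\delta)=(w+\delta)^\top Q(w+\delta)$ for all small $\delta$ supported on $\operatorname{supp}w$. So (5) gives $(P^2w)_j=(Qw)_j$ on that support.

Define $c_{nj}=w_j(P^2w)_j$. Every $w_i(s_i-g_i)$ is nonnegative, so
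$$c_{nj}=\Big\langle w_j(s_j-g_j)\sum_iw_i(s_i-g_i)\Big\rangle+\lambda w_j^2\ge q_jw_j^2\ge0.$$
Summing over neurons, $P_{jj}=(P^2G)_{jj}=\sum_nc_{nj}\ge q_jG_{jj}\ge q_j/P_{jj}$. Hence

$$
P_{jj}^2\ge q_j\quad\text{for all }j. \tag{6}
$$

Our two measures of importance are
$$\ell_n=w_n^\top Pw_n,\qquad \ell'_n=\sum_j\frac{c_{nj}}{P_{jj}}.$$
Both are nonnegative and sum to $d$ over $n$. Call a neuron *weak* if $\ell_n+\ell'_n\le\eta:=1/(4\kappa+2)$. At most $(8\kappa+4)d$ neurons are not weak.

### D.3 Second-Order Conditions

Let $w=w_n$ be weak. Perturb only this row, along a unit vector $\delta$ supported on $\operatorname{supp}w$. Then $\Delta=w\delta^\top+\delta w^\top$, and
$$\|P\Delta P^{1/2}\|^2\le2|Pw|^2\,\delta^\top P\delta+2\ell_n|P\delta|^2.$$

Let $p$ be the largest $P_{jj}$ with $j\in\operatorname{supp}w$. We have $|Pw|^2=\sum_jc_{nj}\le p\,\ell'_n$ and $\delta^\top P\delta\le|P\delta|$. The second variation of $L$ is nonnegative, so (5) yields
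$$|P\delta|^2\le\delta^\top Q\delta+2\eta\max(|P\delta|,p)^2.$$

Taking $\delta=e_j$ with $P_{jj}=p$, for which $|P\delta|\ge p$, shows that $p^2\le\bar q/(1-2\eta)$. It follows that $\max(|P\delta|,p)^2\le\bar q/(1-2\eta)$ whenever $\delta^\top Q\delta\le\bar q$. Since $2\eta\bar q/(1-2\eta)=\gamma/2$, we conclude that

$$
\delta^\top Q\delta\le\bar q\quad\Longrightarrow\quad|P\delta|^2\le\delta^\top Q\delta+\gamma/2. \tag{7}
$$

### D.4 Counting Weak Neurons

Join two sources by an edge if some weak neuron is tuned to both. We will bound the degrees of this graph.

If a weak neuron is tuned to $j$, then (6) and (7) with $\delta=e_j$ give

$$
\sum_{i\ne j}P_{ij}^2=|Pe_j|^2-P_{jj}^2\le Q_{jj}-q_j+\gamma/2\le\gamma\,(\chi+\tfrac12). \tag{8}
$$

Now suppose it is tuned to both $i$ and $j$. By the definition of $\gamma$, some unit $\delta$ supported on $\{i,j\}$ has
$$\delta^\top Q\delta\le b^2-\gamma,\qquad b:=(q_i\delta_i^2+q_j\delta_j^2)^{1/2}\le\sqrt{\bar q}.$$
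By (7), $|P\delta|^2\le b^2-\gamma/2$. On the other hand, keeping only coordinates $i,j$ of $P\delta$ and using (6) gives $|P\delta|\ge b-|P_{ij}|$. Therefore

$$
|P_{ij}|\ge b-|P\delta|=\frac{b^2-|P\delta|^2}{b+|P\delta|}\ge\frac{\gamma}{4\sqrt{\bar q}}. \tag{9}
$$

By (8) and (9), every degree is at most $16\kappa(\chi+\frac12)$. There are thus at most $\kappa(8\chi+4)d$ edges.

The matrices $w_nw_n^\top$ of the weak neurons are symmetric, linearly independent, and supported on the diagonal and the edges. So there are at most $d+\kappa(8\chi+4)d$ weak neurons. Adding the others gives $N\le(5+12\kappa+8\kappa\chi)d$. ∎

## E Traps from Block Designs: Proof of Theorem 2.4

With $m=1$, range independence gives $h(w)\ge|w|_1$, with equality for $w\ge0$. All our examples have nonnegative weights. It is therefore enough to prove strict local minimality when $h(w)=|w|_1$. Each example contains a mixed neuron, so none is a global minimum.

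### E.1 A Stability Criterion

Let $W\ge0$ have full column rank and no zero row, and put $A=WP^2-\rho W$. For $X$ supported on $\operatorname{supp}W$, with row sums $t=X\mathbf1$, define
$$H(X)=|t|^2+\rho\|X\|^2-\|XP\|^2+\|P\Delta P^{1/2}\|^2.$$
Call $W$ *stable* if

1. $A_{nj}=|w_n|_1$ where $W_{nj}>0$, and $|A_{nj}|<|w_n|_1$ elsewhere;
2. $H(X)>0$ for every nonzero such $X$.

**Lemma E.1.** *A stable matrix is a strict local minimum.*

*Proof.* Write a small perturbation as $X+Z$, with $X$ on the support and $Z$ off it. At $X=0$, the first-order effect of $Z$ is
$$2\sum_{n,j}\big(|w_n|_1|Z_{nj}|-A_{nj}Z_{nj}\big).$$
By condition 1 and continuity, $L(W+X+Z)\ge L(W+X)+\varepsilon\|Z\|$ for some $\varepsilon>0$ and all small $X,Z$. By (5), condition 1 also cancels the first-order term in $X$, leaving $L(W+X)=L(W)+H(X)+O(\|X\|^3)$. Now apply condition 2. ∎

A block-diagonal sum of stable matrices is stable, because $A$ vanishes outside the blocks and $H$ adds over them. The $1\times1$ matrix $(1+\rho)^{-1/4}$, a single modular neuron, is also stable.

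### E.2 Incidence Matrices

Let $S$ be a $0/1$ matrix with $v$ columns and $k$ ones per row, where $1<k<v$. Suppose that $S^\top S=\theta I+\mu J$ with $\theta,\mu>0$, where $J$ denotes an all-ones matrix. Put $E=I-J/v$ and $W=aS$. Then
$$P=\sqrt\alpha\,(E+\tau J/v),\qquad P^2=\alpha I-\beta J,$$
where $\sqrt\alpha=1/(a^2\theta)$, $\tau=\theta/(\theta+\mu v)$ and $\beta=\alpha(1-\tau^2)/v$.

Choose $a>0$ so that $\alpha\,(1-k(1-\tau^2)/v)=\rho+k$. This gives

$$
\alpha=\rho+k(1+\beta),\qquad0<\beta<\frac\alpha v<\frac{\rho+k}{v-k}. \tag{10}
$$

Then $A=ak\,((1+\beta)S-\beta J)$, so condition 1 holds whenever $\beta<1$.

For condition 2, put $Y=S^\top X+X^\top S$. We have $\|XP\|^2=\alpha\|X\|^2-\beta|t|^2$. Multiplying $P\Delta P^{1/2}$ on both sides by the projection $E$ cannot increase its norm, so

$$
H(X)\ge(1+\beta)\big(|t|^2-k\|X\|^2\big)+\frac\alpha\theta\|EYE\|^2. \tag{11}
$$

It remains to bound $\|EYE\|$ from below.

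### E.3 Steiner Systems

For every $v\ge5$ with $v\equiv1$ or $5\pmod{20}$, there is a family of five-element subsets of a $v$-element set that contains each pair exactly once (Hanani, 1975). Its incidence matrix has $v(v-1)/20$ rows, with $k=5$, $\mu=1$ and $\theta=(v-5)/4$. Assume $v\ge25$.

Let $y=X^\top\mathbf1$. Then $Y_{jj}=2y_j$. For $i\ne j$ we have $Y_{ij}=X_{ni}+X_{nj}$, where $n$ is the block containing $i$ and $j$. Summing squares,
$$\|Y\|^2=6\|X\|^2+2|t|^2+4|y|^2.$$
Also $Y\mathbf1=S^\top t+5y$, $\ \mathbf1^\top Y\mathbf1=10\,\mathbf1^\top y$, and $|ES^\top t|^2\le\theta|t|^2$. Hence
$$\|Y\|^2-\|EYE\|^2=\frac{2|EY\mathbf1|^2}v+\frac{(\mathbf1^\top Y\mathbf1)^2}{v^2}\le\frac{4\theta}v|t|^2+\frac{100}v|y|^2\le|t|^2+4|y|^2.$$
So $\|EYE\|^2\ge6\|X\|^2$.

If $v\ge\rho+10$, then $\beta<1$ by (10). If also $v\le2.4\rho+17$, then
$$\frac{6\alpha}\theta\ge\frac{24(\rho+5)}{v-5}\ge10>5(1+\beta).$$
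By (11) the matrix is stable, which proves (b).

### E.4 Affine Hyperplanes

Let the columns be the $v=5^r$ points of $\mathbb F_5^r$, $r\ge2$, and let the rows be its $5(v-1)/4$ affine hyperplanes. Then $k=v/5$. A point lies on $(v-1)/4$ hyperplanes and two points share $(k-1)/4$, so $\theta=k$.

Put $B=SE=S-J/5$. Since $EB^\top=B^\top$,

$$
\|EYE\|^2=2\|B^\top XE\|^2+2\operatorname{tr}\big((B^\top X)^2\big). \tag{12}
$$

The entries of $BB^\top$ are $4k/5$ on the diagonal, $-k/5$ for distinct parallel hyperplanes, and zero otherwise. Distinct parallel hyperplanes are disjoint, so their rows in $X$ are orthogonal. Thus

$$
\|B^\top XE\|^2=\|B^\top X\|^2-\frac{|B^\top t|^2}v\ge\frac{4k}5\|X\|^2-\frac{|t|^2}5. \tag{13}
$$

The trace in (12) can be negative, and the next lemma controls it. The calculation is a form of the standard quadratic relation in the finite Weil representation (for background see Gérardin, 1977), which we verify directly.

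**Lemma E.2.** $\operatorname{tr}((B^\top X)^2)\ge-\frac k5\|X\|^2$.

*Proof.* Let $V=\mathbb F_5^{r+1}$ and $\omega=e^{2\pi\mathrm i/5}$. Represent point $j$ by $p_j=(j,1)\in V$. Represent hyperplane $n$ by $\xi_n\in V$, so that incidence means $\xi_n\cdot p_j=0$. Then $B_{nj}=\frac15\sum_{b\ne0}\omega^{b\,\xi_n\cdot p_j}$.

Define $f$ on $V\times V$ by $f(b\xi_n,b'p_j)=X_{nj}$ for $b,b'\ne0$, and by zero elsewhere. It is invariant under nonzero scalars, is supported on $\mathcal C=\{(\xi,p):\xi\cdot p=0\}$, and has $\|f\|^2=16\|X\|^2$. Consider its unitary Fourier transform
$$\hat f(\xi,p)=\frac1{|V|}\sum_{\xi',p'}\omega^{\xi\cdot p'+\xi'\cdot p}f(\xi',p').$$
Summing over the four scalars gives
$$\phi:=\sum f\hat f=\frac{20^2}{5v}\sum_{n,n',i,j}X_{nj}X_{n'i}B_{ni}B_{n'j}=\frac{80}v\operatorname{tr}\big((B^\top X)^2\big).$$

Next write
$$\sum_{\mathcal C}|\hat f|^2=\frac15\sum_{b\in\mathbb F_5}\sum_{\xi,p}\omega^{b\,\xi\cdot p}|\hat f(\xi,p)|^2.$$
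For $b=0$ the inner sum is $\|f\|^2$. For $b\ne0$, expand the square. Any $(\xi',p'),(\xi'',p'')\in\mathcal C$ satisfy
$$\sum_{\xi,p}\omega^{b\,\xi\cdot p+\xi\cdot(p'-p'')+(\xi'-\xi'')\cdot p}=|V|\,\omega^{-(\xi'-\xi'')\cdot(p'-p'')/b}=|V|\,\omega^{(\xi'\cdot p''+\xi''\cdot p')/b}.$$
By the scalar invariance of $f$, the inner sum is then $\phi$.

Cauchy–Schwarz on $\mathcal C$ now gives $\phi^2\le\|f\|^2(\|f\|^2+4\phi)/5$, that is, $(5\phi+\|f\|^2)(\phi-\|f\|^2)\le0$. So $\phi\ge-\frac{16}5\|X\|^2$, which is the claim. ∎

Combining (11), (12), (13) and Lemma E.2,
$$H(X)\ge\Big(1+\beta-\frac{2\alpha}v\Big)|t|^2+\Big(\frac{6\alpha}5-k(1+\beta)\Big)\|X\|^2.$$
If $\rho\le k$, then (10) gives $\beta<\alpha/v<1/2$ and $\alpha>k(1+\beta)$. Both coefficients are positive, so the matrix is stable. Its loss is $2\operatorname{tr}P\ge2(v-1)\sqrt{\rho+k}$, which proves (a).

### E.5 Combining the Designs

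Let $v_0$ be the largest power of $5$ not exceeding $d/2$. Then $v_0\ge25$, $v_0>d/10$ and $\rho\le v_0/5$. Use the hyperplane code on $v_0$ sources. This block alone has loss at least
$$2\cdot\frac{24}{25}\cdot\frac d{10}\sqrt{\frac d{50}}\ge\frac{2d\sqrt d}{80},$$
whereas $L_*=2d\sqrt{1+\rho}$.

If $\rho<10$, give each remaining source one modular neuron. Then $N>d\ge(1+\rho)d/80$.

If $\rho\ge10$, then $d\ge500$. Choose $v\equiv5\pmod{20}$ in $[\rho+10,\rho+30)$. This $v$ satisfies the conditions of Appendix E.3, and $v\le d/2$. Pack the remaining sources with as many disjoint Steiner systems of order $v$ as possible, and give each leftover source a modular neuron. The systems cover at least $d/4$ sources, using $(v-1)/20\ge(1+\rho)/20$ neurons per source.

In both cases the block-diagonal sum is stable, which proves (c). ∎

**Flat minima.** If one of these codes contains a modular neuron, we can split that neuron into any number of positive copies without changing $G$, in the manner of Fukumizu and Amari (2000). Condition 1 still holds, and on the support the loss still separates into blocks, each at a local minimum. This gives non-strict, non-global local minima at every larger width.

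## F Gradient Flow: Proof of Theorem 3.1

The sources are isotropic by symmetry, and the argument for sufficient spread in Appendix C used only $K_R$.

Put $b=\rho+R^2$. On the cone $\Omega$ of Appendix C we now have $h(w)=R|w|$ exactly. While all rows lie in $\Omega$, the loss therefore agrees with
$$L_0(W)=b\|W\|^2+\operatorname{tr}(W^\top W)^{-1}.$$
We solve the flow of $L_0$, and then show that its rows stay in $\Omega$.

The flow $\dot W=-2W(bI-P^2)$ preserves singular vectors. Its singular values obey
$$\nu_j(t)^4=e^{-8bt}\nu_j(0)^4+(1-e^{-8bt})/b.$$
So it converges to a minimiser of $L_0$, with loss $2d\sqrt b$.

The singular values of a standard Gaussian $N\times d$ matrix all lie within $\sqrt d+x$ of $\sqrt N$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=\sqrt N/4$. Except with probability $2e^{-N/32}$, the condition number of $W(0)$ is at most $7$. On that event,
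$$\nu_j(t)/\nu_{\min}(t)=\big(1+\zeta(t)(y_j-1)\big)^{1/4},\qquad\zeta(t)\in[0,1],$$
where $y_j=(\nu_j(0)/\nu_{\min}(0))^4\in[1,7^4]$. As $\zeta$ varies, a normalised row moves at speed at most the largest logarithmic derivative of these factors. Its trajectory, including the limit, therefore lies on a curve of length at most
$$\int_0^1\frac{7^4-1}{4\,(1+\zeta(7^4-1))}\,d\zeta=\log7<2.$$
For each row, choose at most $3R$ points of this curve so that the whole curve lies within $1/(2R)$ of them.

Both the Gaussian law and the flow of $L_0$ are invariant under $W\mapsto WO$ for orthogonal $O$. We may therefore apply an independent, uniformly random $O$ to the whole trajectory. Each chosen point becomes uniform on the sphere. A coordinate of such a point has magnitude at least $x$ with probability at most $2e^{-dx^2/2}$ (Ball, 1997). By a union bound, all coordinates of all chosen points have magnitude below $1/(2R)$, except with probability $6RNd\,e^{-d/(8R^2)}$.

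In that case every row remains in $\Omega$ at all times and in the limit. The flows of $L$ and $L_0$ then coincide. Since $\Omega$ is open, the limit is a local minimum of $L$, with the stated tuning and loss. ∎
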